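# A SHORT PROOF OF UNIFORM CONSISTENCY FOR THE $L_1$-METHOD IN THE NONLINEAR AUTOREGRESSIVE MODEL

Claude

*Autonomous unpublished manuscript*

Running head: Consistency of the $L_1$-method

**Abstract** In the $d$-dimensional autoregressive model

$$X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1},\quad n\ge 0,$$

Cadre and Larramendy-Valverde proved that a kernel-weighted $L_1$-median converges almost surely, uniformly on compact sets, to $F+\sigma\alpha_0$, where $\alpha_0$ is the $L_1$-median of the noise. We give a short and self-contained proof of their theorem. By convexity, it is enough to show that a single sum is positive, and this follows from an elementary exponential bound. No moment assumption is needed. For bandwidths $i^{-a}$, the original condition $ad(4+d)<1$ is relaxed to $ad<1$, which cannot be improved.

**AMS subject classification:** 62M10, 62M20, 62G20.

**Key-words and phrases:** nonlinear autoregression, $L_1$-median, uniform consistency, convexity, prediction.

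## Introduction

Let $(X_n)_{n\ge0}$ be an $\mathbb R^d$-valued process satisfying

$$X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1},\quad n\ge 0.$$

Here $F:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R_+$ are unknown, the $\varepsilon_n$ are independent copies of a random vector $\varepsilon$, and each $\varepsilon_{n+1}$ is independent of $(X_0,\dots,X_n)$. If $\alpha_0$ is the $L_1$-median of $\varepsilon$, then $m=F+\sigma\alpha_0$ is the conditional $L_1$-median of the next observation. Cadre and Larramendy-Valverde ([3], Theorem 1.1) showed that a kernel estimator $m_n$ of $m$ is strongly consistent, uniformly on compact sets, without assuming stationarity or mixing. Our aim is to give a simple proof of that theorem.

The conditional $L_1$-median has been studied in other frameworks (see Berlinet et al [1], [2], and Chaouch and Laïb [4] for independent functional data). So have robust kernel estimators of an autoregression function (see Laïb and Ould-Saïd [9] for the ergodic case). For the theorem of [3], we know of no proof other than the original one, which takes eight lemmas. It controls the sum of the kernel weights through the invariant density and a uniform convergence theorem for its estimator (Duflo [5]). It then obtains uniform convergence of the normalized criterion from a martingale inequality of Haeusler, tail estimates and Ascoli's theorem. Finally, it bounds the minimizers and extracts subsequences.

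These steps can all be avoided. The point $m_n(x)$ minimizes a convex function $L_n(\cdot|x)$, which there is no need to normalize. It lies within distance $r$ of $m(x)$ as soon as

$$L_n(\beta|x)-L_n(m(x)|x)>0\quad\text{whenever }\|\beta-m(x)\|=r.$$

The $i$-th term of this difference is a kernel weight times a variable bounded by $r$. Given the past up to time $i-1$, that variable has a positive mean, provided $i$ is large and the weight is not zero. Given the past up to time $i-2$, the weight has a mean bounded away from zero, provided $X_{i-2}$ lies in a fixed ball. The difference therefore drifts upwards at a linear rate. Since only its sign matters, we never have to prove that the criterion, or the average of the weights, converges.

The separate ingredients are known. Comparison on a sphere is the convexity argument of Hjort and Pollard ([7], Lemma 2); Zhou and Wu [13] use it uniformly in the location for local quantiles. Subtracting two norms to avoid moments is classical (Kemperman [8]). Conditioning recursive kernel weights on the past is the method of Duflo [5], and Hilgert and Portier [6] use visits to a ball and a lower bound on the noise density to study the Nadaraya-Watson estimator. The use of lower bounds in place of two-sided approximations follows the spirit of Mendelson [10] and Simchowitz et al [11]. Exponential moment bounds, the separation of even and odd indices, and finite nets are standard (see Wang and Chan [12] for nets applied to kernel martingales). The simplification comes from applying one exponential bound, over two time steps, directly to the difference above. It handles the bias, the noise and the supply of observations near $x$ together.

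Section 1 contains the hypotheses and the statements. Section 2 gives an example showing that the bandwidth condition is sharp. The proof of the theorem, which does not depend on Section 2, occupies Section 3.

## 1. Notations, hypotheses and main results

### 1.1 Notations and hypotheses

**Assumptions on the model.** Let $\|\cdot\|$ be any norm on $\mathbb R^d$. We suppose throughout that:

- $F$ and $\sigma$ are continuous, and $\sigma$ is positive;
- $\varepsilon$ has a positive continuous density $g$;
- the model is *stable*: with probability 1 (w.p. 1), the empirical measure of $X_0,\dots,X_n$ converges weakly to a fixed probability $\mu$.

We write $\alpha_0$ for the unique minimizer of

$$\psi(\alpha)=E\big[\|\varepsilon-\alpha\|-\|\varepsilon\|\big],\quad\alpha\in\mathbb R^d,$$

and we set $m=F+\sigma\alpha_0$. When $\varepsilon$ is integrable, $\alpha_0$ is its $L_1$-median in the sense of [3].

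**Remark 1.1** Uniqueness of $\alpha_0$ is a hypothesis in [3], but existence and uniqueness are automatic here. The function $\psi$ is continuous, and $\psi(\alpha)/\|\alpha\|\to1$ as $\|\alpha\|\to\infty$ by dominated convergence, so a minimizer exists. If $\alpha\ne\beta$ have midpoint $\gamma$, the continuous function $y\mapsto\|y-\alpha\|+\|y-\beta\|-2\|y-\gamma\|$ is nonnegative, and positive at $\gamma$. Integrating it against $g$ gives $\psi(\alpha)+\psi(\beta)>2\psi(\gamma)$, whence uniqueness.

**The empirical estimator.** Let $a>0$, and let $K:\mathbb R_+\to\mathbb R_+$ be a Lipschitz function which vanishes outside $[0,1]$ and is not identically zero. Denote its maximum by $\|K\|_\infty$ and its Lipschitz constant by $\|K\|_L$, and put $\kappa=\int_{\mathbb R^d}K(\|v\|)\,dv>0$. For $x,\alpha\in\mathbb R^d$, define

$$w_i(x)=i^{ad}K\big(i^a\|X_{i-1}-x\|\big),\qquad L_n(\alpha|x)=\sum_{i=1}^n w_i(x)\,\|X_i-\alpha\|.$$

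As in [3], $m_n(x)$ is any minimizer of $L_n(\cdot|x)$. In particular, it is an arbitrary point when all the weights vanish.

### 1.2 Consistency of the estimator

**Theorem 1.1** *Suppose that $ad<1$. Then, w.p. 1, for every compact set $S\subset\mathbb R^d$ and every choice of the minimizers,*

$$\sup_{x\in S}\big\|m_n(x)-(F(x)+\sigma(x)\alpha_0)\big\|\to0,\quad\text{as }n\to\infty.$$

**Remark 1.2** This contains Theorem 1.1 of [3]. That result assumes in addition that $F$ and $\sigma$ are Hölder, $\inf\sigma>0$, $g$ is Lipschitz, $K$ is a density, $E[\|\varepsilon\|^3]<\infty$, $\sup_{n\ge1}E[\|X_n\|]<\infty$ and $ad(4+d)<1$.

### 1.3 Statistical prediction

Choose the minimizers so that the predictor $m_n(X_n)$ is measurable. For $r>0$ and $S$ compact,

$$P\big(\|m_n(X_n)-m(X_n)\|>r\big)\le P(X_n\notin S)+P\big(X_n\in S,\ \|m_n(X_n)-m(X_n)\|>r\big).$$

When $ad<1$, the last term tends to $0$ by Theorem 1.1. We thus obtain the following form of Corollary 1.1 of [3].

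**Corollary 1.1** *Suppose that $ad<1$ and that $(X_n)_{n\ge1}$ is tight, as is the case when $\sup_{n\ge1}E[\|X_n\|]<\infty$. Then $m_n(X_n)-m(X_n)\to0$ in probability.*

## 2. An example on the bandwidth condition

Let $ad\ge1$. Take $F=0$, $\sigma=1$, and let $X_0,\varepsilon_1,\varepsilon_2,\dots$ be independent with a common centered Gaussian density $g$, spread out enough that $\kappa\sup g\le\|K\|_\infty/2$. The $X_n$ are then independent and identically distributed, the assumptions of Section 1.1 hold, and $m=0$ by symmetry. Moreover, $E[w_i(x)]\le\|K\|_\infty/2$ for all $i$ and $x$.

Choose $v_0$ with $K(\|v_0\|)=\|K\|_\infty$, and put $x_n=X_{n-1}+n^{-a}v_0$, so that $w_n(x_n)\ge n\|K\|_\infty$. The functions $w_1,\dots,w_{n-1}$ are independent of $(X_{n-1},X_n)$. By Markov's inequality, the event

$$\sum_{i<n}w_i(x_n)<w_n(x_n)$$

therefore has conditional probability at least $1/2$ given $(X_{n-1},X_n)$. On this event, the triangle inequality shows that $X_n$ is the only minimizer of $L_n(\cdot|x_n)$. Hence, for every $n$, we have $\sup_{\|x\|\le2}\|m_n(x)-m(x)\|\ge1$ on an event of probability at least

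$$\tfrac12\,P(\|\varepsilon\|\le1)\,P(\|\varepsilon\|\ge1)>0.$$

The conclusion of Theorem 1.1 thus fails, even in probability.

## 3. Proofs

Fix $r\in(0,1]$ and a closed ball $S$ centered at the origin, large enough that its interior has $\mu$-measure $\theta>0$. Write $I_S$ for the indicator of $S$. By stability and the portmanteau theorem, w.p. 1,

$$\liminf_n\frac1n\sum_{i=2}^nI_S(X_{i-2})\ge\theta.\tag{3.1}$$

This is our only use of stability.

Since $m$ is continuous, the set

$$T=\big\{(x,\alpha,\beta):\ x\in S,\ \alpha=m(x),\ \|\beta-\alpha\|=r\big\}\subset\mathbb R^{3d}$$

is compact. For $t=(x,\alpha,\beta)\in T$, put

$$h_t(y)=\|y-\beta\|-\|y-\alpha\|,\qquad Y_i(t)=w_i(x)\,h_t(X_i).$$

Then $|h_t|\le r\le1$ and

$$L_n(\beta|x)-L_n(m(x)|x)=\sum_{i=1}^nY_i(t).\tag{3.2}$$

Finally, fix $b$ with $ad<b<1$, and let $\mathcal G_i$ be the $\sigma$-field generated by $X_0,\dots,X_i$.

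The theorem rests on two lemmas, which are proved after it.

**Lemma 3.1** *There are constants $c>0$ and $i_0\ge2$ such that, for all $n\ge i\ge i_0$ and $t\in T$,*

$$E\big[\exp(-n^{-b}Y_i(t))\,\big|\,\mathcal G_{i-2}\big]\le\exp\big(-c\,n^{-b}I_S(X_{i-2})\big).$$

**Lemma 3.2** *W.p. 1, for all $n$ large enough, $\ \inf_{t\in T}\sum_{i=1}^nY_i(t)>0$.*

**Proof of Theorem 1.1** Let $n$ be such that the inequality of Lemma 3.2 holds, and let $x\in S$. If $\|m_n(x)-m(x)\|\ge r$, the segment from $m(x)$ to $m_n(x)$ contains a point $\beta$ with $\|\beta-m(x)\|=r$. As $L_n(\cdot|x)$ is convex and minimal at $m_n(x)$, we get $L_n(\beta|x)\le L_n(m(x)|x)$. By (3.2), this contradicts the choice of $n$. Hence, w.p. 1,

$$\sup_{x\in S}\|m_n(x)-m(x)\|\le r\quad\text{for all $n$ large enough.}$$

To conclude, intersect these almost sure events over $r=1,1/2,1/3,\dots$ and over the balls $S$ of large integer radius. □

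**Proof of Lemma 3.1** For $t=(x,\alpha,\beta)\in T$ and $v\in\mathbb R^d$, let

$$\Delta(t,v)=E\big[h_t\big(F(x+v)+\sigma(x+v)\varepsilon\big)\big].$$

This function is continuous by dominated convergence. Since $\alpha_0$ is the only minimizer of $\psi$,

$$\Delta(t,0)=\sigma(x)\Big[\psi\Big(\alpha_0+\frac{\beta-\alpha}{\sigma(x)}\Big)-\psi(\alpha_0)\Big]>0.$$

By compactness of $T$, there are $\delta\in(0,1]$ and $\rho>0$ such that $\Delta(t,v)\ge2\delta$ whenever $t\in T$ and $\|v\|\le\rho$. Choose an integer $i_0\ge2$ with $i_0^{-a}\le\rho$ and $\|K\|_\infty\,i_0^{ad-b}\le\delta$.

Let $n\ge i\ge i_0$ and $W=n^{-b}w_i(x)$. The variable $W$ is $\mathcal G_{i-1}$-measurable, lies in $[0,\delta]$, and vanishes unless $\|X_{i-1}-x\|\le\rho$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $\varepsilon_i$ is independent of $\mathcal G_{i-1}$,

$$E\big[\exp(-n^{-b}Y_i(t))\,\big|\,\mathcal G_{i-1}\big]\le1-W\Delta(t,X_{i-1}-x)+W^2\le1-\delta W.\tag{3.3}$$

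Given $\mathcal G_{i-2}$, the variable $X_{i-1}$ has density $p(X_{i-2},\cdot)$, where

$$p(z,y)=\sigma(z)^{-d}\,g\big((y-F(z))/\sigma(z)\big).$$

As $p$ is positive and continuous, $p_0=\min\{p(z,y+v):z,y\in S,\ \|v\|\le1\}$ is positive. A change of variables gives

$$E[w_i(x)\,|\,\mathcal G_{i-2}]=\int K(\|v\|)\,p(X_{i-2},x+i^{-a}v)\,dv\ge\kappa p_0\,I_S(X_{i-2}).$$

Taking conditional expectations in (3.3) given $\mathcal G_{i-2}$, and using $1-u\le e^{-u}$, we obtain the lemma with $c=\delta\kappa p_0$. □

**Proof of Lemma 3.2** For $n\ge i_0$, put

$$Z_i(t)=c\,I_S(X_{i-2})-Y_i(t),\qquad R_n(t)=\sum_{i=i_0}^nZ_i(t).$$

The variable $Z_i(t)$ is $\mathcal G_i$-measurable, and Lemma 3.1 says that $E[\exp(n^{-b}Z_i(t))\,|\,\mathcal G_{i-2}]\le1$ for $i_0\le i\le n$. Split $R_n(t)$ into the sums over even and over odd indices. By successive conditioning, each of these two sums $R$ satisfies $E[\exp(n^{-b}R)]\le1$. With $\eta=c\theta/4$, Markov's inequality yields

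$$P\big(R_n(t)>2\eta n\big)\le2\exp(-\eta n^{1-b}),\quad t\in T.\tag{3.4}$$

For $t=(x,\alpha,\beta)$ and $t'=(x',\alpha',\beta')$ in $T$, the bound $|h_t|\le1$ and the triangle inequality give

$$|Y_i(t)-Y_i(t')|\le\|K\|_L\,i^{a(d+1)}\|x-x'\|+\|K\|_\infty\,i^{ad}\big(\|\alpha-\alpha'\|+\|\beta-\beta'\|\big).$$

Since $a(d+1)\le2ad<2$, the function $R_n$ is $Cn^3$-Lipschitz on $T$, for a deterministic constant $C$. Being a bounded subset of $\mathbb R^{3d}$, the set $T$ contains a deterministic $n^{-3}$-net with $O(n^{9d})$ points. The series $\sum_n n^{9d}\exp(-\eta n^{1-b})$ converges. So (3.4), a union bound over the net and the Borel-Cantelli lemma show that, w.p. 1,

$$\sup_{t\in T}R_n(t)\le2\eta n+C\quad\text{for all $n$ large enough.}$$

The finitely many terms $Y_i(t)$ with $i<i_0$ are bounded uniformly in $t$. Together with (3.1), this gives, w.p. 1,

$$\liminf_n\frac1n\inf_{t\in T}\sum_{i=1}^nY_i(t)\ge c\theta-2\eta=\frac{c\theta}2>0.\qquad\square$$

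## References

[1] Berlinet, A., Cadre, B., Gannoun, A.: On the conditional $L_1$-median and its estimation, *J. Nonparametr. Statist.* **13** (2001), 631-645.

[2] Berlinet, A., Cadre, B., Gannoun, A.: Estimation of conditional $L_1$-median from dependent observations, *Statist. Probab. Lett.* **55** (2001), 353-358.

[3] Cadre, B., Larramendy-Valverde, I.: Prediction based on a $L_1$-method in the nonlinear autoregressive model, Laboratoire de Probabilités et Statistiques, Montpellier.

[4] Chaouch, M., Laïb, N.: Nonparametric multivariate $L_1$-median regression estimation with functional covariates, arXiv:1304.4300 (2013).

[5] Duflo, M.: *Random iterative models*, Springer-Verlag, 1997.

[6] Hilgert, N., Portier, B.: Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models, arXiv:0905.2327 (2009).

[7] Hjort, N.L., Pollard, D.: Asymptotics for minimisers of convex processes, preprint (1993), arXiv:1107.3806.

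[8] Kemperman, J.H.B.: The median of a finite measure on a Banach space, in *Statistical data analysis based on the $L_1$-norm and related methods*, Y. Dodge (ed.), North-Holland, Amsterdam, 1987, 217-230.

[9] Laïb, N., Ould-Saïd, E.: A robust nonparametric estimation of the autoregression function under an ergodic hypothesis, *Canad. J. Statist.* **28** (2000), 817-828.

[10] Mendelson, S.: Learning without concentration, *Conference on Learning Theory* (2014).

[11] Simchowitz, M., Mania, H., Tu, S., Jordan, M.I., Recht, B.: Learning without mixing: towards a sharp analysis of linear system identification, *Conference on Learning Theory* (2018), arXiv:1802.08334.

[12] Wang, Q., Chan, N.: Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression, *Bernoulli* **20** (2014), 207-230.

[13] Zhou, Z., Wu, W.B.: Local linear quantile estimation for nonstationary time series, *Ann. Statist.* **37** (2009), arXiv:0908.3576.
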